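# Aggregation invariance, Euclidean embeddability and Huygens' weak principle: minimal hypotheses and sharp stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all aggregation-invariant dissimilarities between rows of integer contingency tables that depend only on the two row profiles and on the column margin. No formula and no continuity are assumed. Huygens' weak principle for $r$ rows and Euclidean embeddability for $m$ profiles together force a multiple of the chi-square dissimilarity $D^\chi$ if and only if $r,m\ge3$ and $r+m\ge7$. In that range, suppose both properties hold only up to a relative error $\epsilon$. Then the dissimilarity lies within $O(cM^{3/2}\sqrt\epsilon)$ of a multiple $cD^\chi$ on profiles with independence quotients at most $M$, provided $M\epsilon$ is below an absolute constant. The bound does not depend on the number of columns, and both exponents are optimal. This extends a theorem of Bavaud, which covers product dissimilarities in the exact case. We also characterize each property separately for quotient dissimilarities, and determine the least Euclidean distortion of product dissimilarities.

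## 1 Introduction and notations

Consider a table of integer counts $n_{jk}$ with total $n$, positive row weights $\rho^*_j:=n_{j\bullet}/n$ and positive column weights $\rho_k:=n_{\bullet k}/n$. Row $j$ is described by its independence quotients $q_{jk}:=n_{jk}n/(n_{j\bullet}n_{\bullet k})$. It will be convenient to centre them.

A *margin* $\rho$ is a finite family of positive rationals summing to 1. A *profile* for $\rho$ is a rational vector $x$ with $x_k\ge-1$ and $\sum_k\rho_kx_k=0$. Its *quotients* are the numbers $1+x_k$. The average profile is $0$. Up to a multiplicative constant, a table amounts to a family of profiles $x_j$ with rational weights $\rho_j^*$ such that $\sum_j\rho_j^*x_j=0$. We write

$$\langle x,y\rangle:=\sum_k\rho_kx_ky_k,\qquad \|x\|^2:=\langle x,x\rangle,\qquad D^\chi(x,y):=\|x-y\|^2 .$$

Bavaud (2002) introduced the *quotient dissimilarities* $D_{jj'}=\sum_k\rho_kF(q_{jk},q_{j'k})$, where $F$ is symmetric, non-negative and null on the diagonal. He showed them to be aggregation invariant. His main theorem concerns the *product dissimilarities*, for which

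$$F(q,q')=(g(q)-g(q'))\,(h(q)-h(q'))$$

with $g,h$ non-decreasing and suitably normalized. Such a dissimilarity is Euclidean embeddable iff $g=h$, and obeys Huygens' weak principle iff $g$ or $h$ is the identity. Hence only $D^\chi$ has both properties. It is also the only one obeying Huygens' strong principle.

Is this exclusion due to the product form? How many rows are needed to detect it? Does it survive when the two properties hold only approximately? Theorem 1, our main result, removes both the product form and the sum over columns, and allows errors in both hypotheses. Theorem 2 shows that its numbers of rows and its rate cannot be improved. The case of three rows is a surprise: some dissimilarity other than $D^\chi$ is a squared metric and obeys the weak principle on every three-row table. Theorem 3 extends the two separate characterizations.

Several earlier results are related to ours.

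- Particular aggregation-invariant families were studied by Escofier (1978), Bavaud (2000) and Fichet (2009).
- Chentsov (1982) characterized the chi-square form by invariance among Riemannian metrics, where the quadratic structure is given from the start. We borrow his reduction to uniform margins.
- Bouyssou et al. (2022) characterize, by other axioms, the chi-square discrepancy between a sample and a reference distribution.
- Exact centroid properties, required at every centroid, characterize the Bregman divergences (Banerjee et al. 2005; Chodrow 2025). The weak principle used here involves a single centroid for each margin.
- Passer (2013) gives an approximate version of the parallelogram criterion of Jordan and von Neumann (1935). It concerns norms, and its constants depend on the dimension.

## 2 Main results

**Definition 1** A **profile dissimilarity** $D$ assigns to each margin a finite, non-negative, symmetric function $D(x,y)$ of two profiles, with $D(x,x)=0$. It does not depend on the names or the order of the columns. It is **aggregation invariant** if $D(x,y)$ is unchanged when two columns with $x_{k_1}=x_{k_2}$ and $y_{k_1}=y_{k_2}$ are merged and their weights added. We put

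$$Q(x):=D(x,0),\qquad B(x,y):=\tfrac12\big(Q(x)+Q(y)-D(x,y)\big).$$

The **scale** $c\ge0$ of $D$ is the value of $Q$ at $x=(1,-1)$ for the margin $(\frac12,\frac12)$.

**Definition 2** Let $\epsilon\ge0$.

a) $D$ satisfies $E_m(\epsilon)$ if any $m$ profiles $x_i$ with a common margin admit points $\xi_i$ of a Euclidean space such that
$$D(x_i,x_j)\le|\xi_i-\xi_j|^2\le(1+\epsilon)D(x_i,x_j).$$

b) $D$ satisfies $H_r(\epsilon)$ if every table with at most $r$ rows obeys
$$\Big|\frac12\sum_{jj'}\rho^*_j\rho^*_{j'}D(x_j,x_{j'})-\sum_j\rho_j^*Q(x_j)\Big|\le\epsilon\sum_j\rho_j^*Q(x_j).$$

**Remark 1** Any finite set of profiles can be completed into a table by one additional row. Thus Euclidean embeddability means $E_m(0)$ for all $m$. Huygens' weak principle means $H_r(0)$ for all $r$. Condition $E_3(0)$ is just the triangle inequality for $\sqrt D$.

**Definition 3** A **combination** is a formal sum $\mu=\sum_ip_i[x_i]$ of profiles with real coefficients. It is **balanced** if the $p_i$ are positive rationals and $\sum_ip_ix_i=0$. We extend $B$ bilinearly to combinations and put

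$$B(\mu):=B(\mu,\mu),\qquad W(\mu):=\Big(\sum_i|p_i|\Big)\Big(\sum_i|p_i|\,Q(x_i)\Big).$$

The left-hand side in Definition 2b equals $|B(\mu)|$ for $\mu=\sum_j\rho_j^*[x_j]$.

**Theorem 1.** *There are absolute constants $\epsilon_0>0$ and $C$ with the following property. Let $D$ be an aggregation-invariant profile dissimilarity of scale $c$ which satisfies $H_r(\epsilon)$ and $E_m(\epsilon)$, where $(r,m)=(3,4)$ or $(4,3)$. Let $M\ge2$ and $M\epsilon\le\epsilon_0$. Then, for every margin and all profiles $x,y$ with quotients at most $M$,*

$$|D(x,y)-cD^\chi(x,y)|\le C\,c\,M\sqrt\epsilon\,(\|x\|+\|y\|)\le2C\,c\,M^{3/2}\sqrt\epsilon. \tag{1}$$

*In particular, $D=cD^\chi$ if $\epsilon=0$.*

**Proof:** The second inequality holds because $\|x\|^2=\sum_k\rho_k(1+x_k)^2-1\le M-1$. For the first, we may take $M$ to be an integer and $\epsilon>0$, since the case $\epsilon=0$ follows by letting $\epsilon\to0$.

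Put $\delta:=\sqrt\epsilon$. All constants in $O(\cdot)$ are absolute, and "small" means below a suitable absolute constant. Let $V$ be the set of profiles with $\max_k|x_k|\le1$. Note that $V=-V$.

*Step 1: basic inequalities.* Condition $H_r(\epsilon)$ reads

$$|B(\mu)|\le\epsilon W(\mu)\qquad\text{for balanced $\mu$ on at most $r$ profiles.} \tag{2}$$

Condition $E_3(\epsilon)$, applied to $x,y,0$, gives $D(x,y)\le4(Q(x)+Q(y))$. Hence $B(x,y)=O(Q(x)+Q(y))$.

Let $\nu=\sum p_i[x_i]$ involve at most $m$ profiles, with $\sum p_i=0$. Then $B(\nu)=-\frac12\sum p_ip_jD(x_i,x_j)$, whereas $-\frac12\sum p_ip_j|\xi_i-\xi_j|^2\ge0$. Therefore $B(\nu)\ge-4\epsilon W(\nu)$. If $\sum p_i\neq0$, adding $-(\sum p_i)[0]$ leaves $B(\nu)$ unchanged and at most doubles $W(\nu)$. Thus

$$B(\nu)\ge-8\epsilon W(\nu) \tag{3}$$

whenever $\nu$ involves at most $m-1$ profiles, or $m$ profiles with coefficients summing to zero.

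Expanding $B(\nu\pm\eta\sigma)$ gives the following form of the Cauchy–Schwarz inequality, for $\eta>0$:

$$B(\nu)=O(\eta^2T),\quad B(\sigma)=O(T),\quad B(\nu\pm\eta\sigma)\ge-O(\eta^2T)\quad\Longrightarrow\quad B(\nu,\sigma)=O(\eta T). \tag{4}$$

Now let $\mu$ be balanced, on at most $m-1$ profiles, with coefficients in $[1,L]$. Put $T:=\sum_jp_j^2Q(x_j)$ and suppose $\eta:=\sqrt{L\epsilon}\le1$. Then $W(\mu)\le3LT$ and $W(\mu\pm\eta p_i[x_i])\le12LT$. As $m-1\le r$, (2), (3) and (4) yield

$$p_iB(\mu,x_i)=O(\sqrt{L\epsilon}\;T)\qquad\text{for each }i. \tag{5}$$

Take $\mu=[x]+L[-x/L]$ and subtract the two relations (5). If $L\ge1$ is rational, $L\epsilon$ is small, and $x$ and $-x/L$ are profiles, we obtain

$$L^2Q(-x/L)=\big(1+O(\sqrt{L\epsilon})\big)\,Q(x). \tag{6}$$

In particular, for $x\in V$,

$$Q(-x)=(1+O(\delta))Q(x),\qquad 4Q(x/2)=(1+O(\delta))Q(x). \tag{7}$$

The next two steps establish, in each of the two cases, the following relations. Here $S:=Q(x)+Q(y)$. First, if $M\ge1$ is an integer, $M\epsilon$ is small, and $x,y$ are profiles with all $|x_k|,|y_k|\le M$, then

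$$S+2B(x,y)=4M^2\,Q\Big(\frac{x+y}{2M}\Big)+O(\sqrt{M\epsilon}\;S). \tag{8}$$

Second, for $x,y\in V$,

$$Q\Big(\frac{x+y}2\Big)+Q\Big(\frac{x-y}2\Big)=\frac12(1+O(\delta))\,S. \tag{9}$$

*Step 2: the case $(r,m)=(3,4)$.* Relation (5) now applies to three profiles. Adding the relations for $i=1,2$ and subtracting the one for $i=3$ gives

$$p_3^2Q(x_3)=p_1^2Q(x_1)+2p_1p_2B(x_1,x_2)+p_2^2Q(x_2)+O(\sqrt{L\epsilon}\;T). \tag{10}$$

Apply this to $[x]+[y]+2M[-(x+y)/2M]$. Relation (10) itself shows that $T=O(S)$, and (8) follows with the help of (7).

For (9), put $u:=(x+y)/2$ and $v:=(x-y)/2$. Apply (10) to $[y]+[v]+[-u]$ and to $[y]+2[v]+[-x]$. With $T':=S+Q(u)+Q(v)$, and using (7),

$$Q(u)=Q(y)+2B(y,v)+Q(v)+O(\delta T'),$$
$$Q(x)=Q(y)+4B(y,v)+4Q(v)+O(\delta T').$$

Eliminating $B(y,v)$ gives $2Q(u)+2Q(v)=S+O(\delta T')$. Hence $T'=O(S)$, and (9) holds.

*Step 3: the case $(r,m)=(4,3)$.* We first show that $B$ is almost homogeneous. Testing an inequality along a shrinking ray, as we do here, is a device familiar from Minty (1962).

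Let $x$ and $x^*:=-x/L$ be as in (6). Let $y$ and $-ty$ be profiles, where $t\in(0,1]$ is rational and $\epsilon/t$ is small. We claim that

$$B(x,y)+LB(x^*,y)=O\big(\epsilon Q(x)/t+LtQ(y)\big). \tag{11}$$

Put $\mu:=[x]+L[x^*]$ and $R:=\epsilon Q(x)+Lt^2Q(y)$. By (6) and (7), $Q(x^*)=O(Q(x)/L^2)$ and $Q(\pm ty)=O(t^2Q(y))$.

For $w=\pm ty$, apply (3) to $\nu=\mu-(L+1)[w]$ and (2) to $\mu$. This gives

$$2(L+1)B(\mu,w)\le B(\mu)+(L+1)^2Q(w)+8\epsilon W(\nu)\le O(LR).$$

So both numbers $B(\mu,\pm ty)$ are bounded above by $O(R)$.

Next, let $\mu'$ be either $L[ty]+L[-ty]$ or $Lt[y]+L[-ty]$. The combinations $\mu$, $\mu'$ and $\mu+\mu'$ are balanced and involve at most four profiles. By (2), and since $\epsilon\le t$,

$$2B(\mu,\mu')=B(\mu+\mu')-B(\mu)-B(\mu')=O\big(\epsilon L\,(Q(x)+LtQ(y))\big)=O(LR).$$

The first choice of $\mu'$, together with the two upper bounds, gives $|B(\mu,-ty)|=O(R)$. The second choice then gives $tB(\mu,y)=O(R)$, which is (11).

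Now let $x_1,x_2,x_3\in V$ sum to zero. Put $z:=-x_3/2$, $T:=\sum_iQ(x_i)$, and

$$\mu_1:=[x_1]+[x_2]+[x_3],\qquad\mu_2:=[x_3]+2[z],\qquad\sigma:=[x_1]-[z].$$

Only four profiles occur, so (2) shows that $B(\mu_1)$, $B(\mu_2)$ and $B(\mu_1,\mu_2)$ are all $O(\epsilon T)$. Hence $\nu:=\mu_1-\mu_2=[x_1]+[x_2]-2[z]$ satisfies $B(\nu)=O(\epsilon T)$.

The combinations $\nu\pm\delta\sigma$ involve three profiles and have coefficients summing to zero. So (3) and (4) give $B(\nu,\sigma)=O(\delta T)$. By (11), with $L=2$ and $t$ of order $\delta$, also $B(\mu_2,\sigma)=O(\delta T)$. Therefore $B(\mu_1,\sigma)=O(\delta T)$.

Put $\beta_i:=B(\mu_1,x_i)$. Since $2\sigma+\mu_2=2[x_1]+[x_3]$, we obtain $2\beta_1+\beta_3=O(\delta T)$. The same holds after any permutation of the indices, so each $\beta_i$ is $O(\delta T)$. Evaluating $\beta_1+\beta_2-\beta_3$, and absorbing $Q(x_3)$ as before, we find

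$$Q(x_3)=Q(x_1)+2B(x_1,x_2)+Q(x_2)+O\big(\delta\,(Q(x_1)+Q(x_2))\big). \tag{12}$$

To deduce (8), put $L:=2M$, $\eta:=\sqrt{L\epsilon}$ and $y^*:=-y/L$. Apply (11) to the pair $(x,y)$ with $t$ of order $\eta/L$, and to the pair $(y,x^*)$ with $t$ of order $\eta$. This gives

$$B(x,y)+LB(x^*,y)=O(\eta S),\qquad B(y,x^*)+LB(y^*,x^*)=O(\eta S/L).$$

Thus $L^2B(x^*,y^*)=B(x,y)+O(\eta S)$. Now apply (12) to $x^*$, $y^*$, $(x+y)/L$, multiply by $L^2$ and use (6). This proves (8).

Finally, add the relations (8), with $M=1$, for $(x,y)$ and for $(x,-y)$. By (11) with $L=1$ and $t$ of order $\delta$, we have $B(x,y)+B(x,-y)=O(\delta S)$. With (7), this proves (9).

*Step 4: the function $Q$ on $V$.* Put $e(x):=Q(x)-c\|x\|^2$. We show that

$$e(x)=O(c\,\delta\,\|x\|)\qquad(x\in V). \tag{13}$$

By aggregation invariance, we may split the columns until the margin is uniform on $2N$ columns. Then $Q$ is invariant under permutations of the coordinates, and $Q(1,\dots,1,-1,\dots,-1)=c$. We use a contraction argument in the spirit of Hyers (1941).

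**(i) The ratio $|e(x)|/\|x\|$ is bounded on $V\setminus\{0\}$,** by a constant which may for now depend on $N$ and $D$.

By (7) and (9),
$$Q(x)/8\le Q(x/2)\le Q(x)/2,\qquad Q\big(\tfrac{x+y}2\big)\le Q(x)+Q(y).$$
By (6) and (7), $Q(tx)=O(Q(x))$ for rational $t$ with $\frac12\le|t|\le1$. By halving, this extends to all rational $|t|\le1$.

So $Q$ is bounded on the finitely many rational segments $t(\mathbf e_k-\mathbf e_{2N})$, $|t|\le1$, where the $\mathbf e_k$ are the coordinate vectors. If $2^j\ge2N$ and $x\in V$, then $2^{-j}x$ is the mean of $2^j$ points of these segments. Hence $Q$ is bounded on $V$. Repeated doubling then gives $Q(x)\le2\max_k|x_k|\,\sup_VQ$, which proves (i).

**(ii) A uniform bound on the profiles $(u,-u)$,** where $u\in[0,1]^N$ is rational.

Write $Q(u)$, $e(u)$ and $\|u\|$ for the values at $(u,-u)$. If $u$ and $v$ have disjoint supports, then $(u-v,v-u)$ is a permutation of $(u+v,-u-v)$. Therefore (9) and (7) give

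$$e(u+v)=e(u)+e(v)+O(\delta Q(u+v)),\qquad4e(u/2)=e(u)+O(\delta Q(u)), \tag{14}$$

the first relation being for disjoint supports.

Let $\Lambda:=\sup_u|e(u)|$, and let $\approx$ denote equality up to $O(\delta(c+\Lambda))$.

Consider first indicator vectors. The all-ones vector has $e=0$, so $e(1_A)\approx-e(1_{A^c})$. If $|A|\le N/2$, then $2e(1_A)\approx e(1_{A'})$, where $|A'|=2|A|$. Hence $\max_A|e(1_A)|$ is at most half of itself plus $O(\delta(c+\Lambda))$. That is, $e(1_A)\approx0$ for all $A$.

For general $u$, put

$$A:=\{k:u_k>\tfrac12\},\qquad u'':=u1_A,\qquad u':=u-u'',\qquad v:=2u''-1_A.$$

Relation (9), applied to $1_A$ and $v$, gives $4e(u'')\approx2e(v)-e(1_A-v)$. Also, $4e(u')\approx e(2u')$. As $u'$ and $v$ have disjoint supports,

$$4e(u)\approx e(2u'+v)+e(v)-e(1_A-v).$$

The three arguments on the right lie in $[0,1]^N$. So $4\Lambda\le3\Lambda+O(\delta(c+\Lambda))$, and $\Lambda=O(c\delta)$.

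**(iii) A bound proportional to $\|u\|$.**

Let $\Theta:=\sup_{u\ne0}|e(u)|/\|u\|$. If $\|u\|\ge\frac14$, the ratio is at most $4\Lambda$.

Otherwise $|A|\le N/4$. We can then form the sum $\tilde u$ of four permuted copies of $u''$ with disjoint supports, and $\|\tilde u\|=2\|u''\|$. By (14),

$$4e(u)=e(2u')+e(\tilde u)+O(\delta Q(u)).$$

Now $\|u'\|+\|u''\|\le\sqrt2\,\|u\|$ and $Q(u)\le(c+\Theta)\|u\|$. Hence

$$\Theta\le\max\big(4\Lambda,\ \Theta/\sqrt2+O(\delta(c+\Theta))\big).$$

Since $\Theta$ is finite by (i), $\Theta=O(c\delta)$.

**(iv) Arbitrary profiles in $V$.**

Let $\Theta':=\sup_{V\setminus\{0\}}|e(x)|/\|x\|$. Over all involutions $\tau$ of the $2N$ columns without fixed point, the average of $\langle x,x\circ\tau\rangle$ is $-\|x\|^2/(2N-1)$. Choose $\tau$ making this product non-positive, and put $x^\pm:=(x\pm x\circ\tau)/2$.

Then $\|x^+\|\le\|x\|/\sqrt2$, while $x^-$ is a permutation of some $(u,-u)$ and $\|x^-\|\le\|x\|$. By (9),
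$$e(x)=e(x^+)+e(x^-)+O(\delta Q(x)).$$
Thus $\Theta'\le\Theta'/\sqrt2+\Theta+O(\delta(c+\Theta'))$. Since $\Theta'$ is finite, (13) follows, with a constant independent of $N$.

*Step 5: conclusion.* Let $x,y$ have quotients at most $M$. By (8) and (13),

$$S+2B(x,y)=c\|x+y\|^2+O(cM\delta\|x+y\|)+O(\sqrt M\,\delta S). \tag{15}$$

Take $y=x$, and recall that $\|x\|\le\sqrt M$ and that $\sqrt M\delta$ is small. We get first $Q(x)=O(c\sqrt M\|x\|)$, and then

$$Q(x)=c\|x\|^2+O(cM\delta\|x\|).$$

The same holds for $y$. Substituting these estimates and (15) into $D(x,y)=2S-(S+2B(x,y))$ proves (1). □

**Corollary 1.** *An aggregation-invariant profile dissimilarity obeys Huygens' strong principle,*
$$\sum_j\rho_j^*D(x_j,y)=\sum_j\rho^*_jQ(x_j)+Q(y)\qquad\text{for every table and every profile }y,$$
*iff it is a multiple of $D^\chi$.*

**Proof:** The principle states that $B(\mu,y)=0$ for all balanced $\mu$ and all $y$. This holds for multiples of $D^\chi$.

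Conversely, the principle gives $H_r(0)$ for all $r$. Two combinations with positive rational coefficients and the same sum $s=\sum p_ix_i$ both become balanced on adding $L[-s/L]$, for large $L$. So they have the same $B(\cdot,y)$.

Any $\nu$ with rational coefficients of arbitrary signs and sum $s$ therefore satisfies $B(\nu,\cdot)=LB(s/L,\cdot)$ for large $L$. Hence $B(\nu)=L^2Q(s/L)\ge0$. Thus $B$ is positive semi-definite, $E_m(0)$ holds for all $m$, and Theorem 1 applies. □

**Theorem 2.** a) *Let $r,m\ge2$. The multiples of $D^\chi$ are the only aggregation-invariant profile dissimilarities satisfying $H_r(0)$ and $E_m(0)$ iff $r\ge3$, $m\ge3$ and $r+m\ge7$.*

b) *Let $M\ge3$ be an integer and $\epsilon>0$. There is a Euclidean embeddable product dissimilarity $D$ of scale 1, satisfying $H_r(\epsilon)$ for all $r$, with the following property. For every constant $c'$, some pair of profiles with quotients at most $M$ has*
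$$|D-c'D^\chi|\ge M^{3/2}\sqrt\epsilon/10.$$
*If $M\epsilon\ge1$, this lower bound can be replaced by any prescribed number.*

**Proof:** In a), sufficiency is Theorem 1. Three counter-examples remain to be given.

*The case $m=2$.* Condition $E_2(0)$ is void. The product dissimilarity with $g(q)=(q^2+1)/2$ and $h(q)=q$ obeys the weak principle (see Theorem 3b). It is not a multiple of $D^\chi$.

*The case $r=2$.* Put $\phi(x):=(\max_k|x_k|)\,x/\|x\|$, $\phi(0):=0$, and $D(x,y):=\|\phi(x)-\phi(y)\|^2$. This dissimilarity is aggregation invariant and Euclidean embeddable. It satisfies $H_2(0)$, because $\phi(tx)=t\phi(x)$ for all real $t$. But $Q(x)=\max_kx_k^2$ is not proportional to $\|x\|^2$.

*The case $r=m=3$.* Let $\theta\in[0,\pi]$ be the angle between $x$ and $y$ for $\langle\cdot,\cdot\rangle$, and let $\lambda:=1/42$. Define

$$D(x,y):=\|x-y\|^2+2\lambda\,\|x\|\,\|y\|\,\Big(\frac{2\pi}3-\theta\Big)\sin\theta, \tag{16}$$

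the last term being zero if $x$ or $y$ is null. This expression is aggregation invariant and is not a multiple of $D^\chi$. We have $B(x,y)=\|x\|\|y\|\,\kappa(\theta)$, where

$$\kappa(\theta):=\cos\theta-\lambda(2\pi/3-\theta)\sin\theta.$$

To check $H_3(0)$, absorb the weights into the vectors, so that $x_1+x_2+x_3=0$. The three numbers $\|x_i\|\|x_j\|\sin\theta_{ij}$ are then equal. Either they vanish, or the three angles sum to $2\pi$. In both cases $\sum_{ij}B(x_i,x_j)=0$.

We turn to the triangle inequality. We have
$$\kappa'(\theta)=-(1-\lambda)\sin\theta-\lambda(2\pi/3-\theta)\cos\theta.$$
The second term is positive only on $(\pi/2,2\pi/3)$. There it is at most $\lambda\pi/12$, while $\sin\theta\ge\sqrt3/2$. So $\kappa$ decreases from $1$ to $-1$, and $\psi:=\arccos\kappa$ is an increasing bijection of $[0,\pi]$. In particular $D\ge0$.

It suffices to prove that $\psi$ is subadditive on $[0,\pi]$. Indeed, $\psi(\theta)$ is then a metric of diameter at most $\pi$ on the unit sphere. For any metric $d\le\pi$, the expression $(s^2+t^2-2st\cos d)^{1/2}$ defines a metric on the cone over the space (Bridson and Haefliger 1999, Proposition I.5.9). Here that metric is $\sqrt D$.

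Let $\alpha_1,\alpha_2,\alpha_3>0$ sum to $\pi$. Put

$$l_i:=\cos\alpha_i-\lambda(\tau_i-\alpha_i)\sin\alpha_i,\qquad(\tau_1,\tau_2,\tau_3):=(2\pi/3,\,2\pi/3,\,\pi/3).$$

Then $l_1=\kappa(\alpha_1)$, $l_2=\kappa(\alpha_2)$ and $l_3=-\kappa(\alpha_1+\alpha_2)$. Subadditivity thus amounts to $\sum_i\arccos l_i\ge\pi$, the boundary cases following by continuity. We shall prove

$$\Phi:=v_1^2+v_2^2+v_3^2-2(l_1v_2v_3+l_2v_3v_1+l_3v_1v_2)\ge0\qquad\text{for all }v_i\ge0. \tag{17}$$

For $\lambda=0$ this is Wolstenholme's classical inequality. It is enough for our purpose. If $\sum_i\arccos l_i<\pi$, some triangle has angles exceeding the respective $\arccos l_i$, and its side lengths give $\Phi<0$ by the law of cosines.

Relabel the pairs $(\alpha_i,\tau_i)$ so that $\alpha_1\le\alpha_2\le\alpha_3$. Since $\Phi$ is non-decreasing in each $\tau_i$, it is enough to treat $(\tau_1,\tau_2,\tau_3)=(\tau,\tau,\pi-\tau)$ with $\tau\in\{\pi/3,2\pi/3\}$. Put

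$$P_1:=v_2\sin\alpha_1,\qquad P_2:=v_1\sin\alpha_2,\qquad\omega:=v_3-v_2\cos\alpha_1-v_1\cos\alpha_2,$$

and $w:=(\omega^2+(P_1-P_2)^2)^{1/2}$. Substituting

$$v_3=\omega+P_1\cot\alpha_1+P_2\cot\alpha_2,\qquad v_1v_2\sin\alpha_3=P_1P_2(\cot\alpha_1+\cot\alpha_2),$$

one finds

$$\Phi=w^2+2\lambda\sum_{i=1}^2\Big(\tau P_i^2\cot\alpha_i+P_i\big[(\tau-\alpha_i)\,\omega-(P_i-P_{3-i})\,\alpha_i\cot\alpha_i\big]\Big).$$

Here $\alpha_1\le\pi/3$ and $\alpha_2<\pi/2$. Hence $\tau\cot\alpha_1\ge\frac12$, and $0\le\alpha_i\cot\alpha_i\le1$ for $i=1,2$. Each square bracket is thus at most $3w$ in absolute value. Since $P_1+P_2\le2P_1+w$,

$$\Phi\ge w^2+\lambda P_1^2-6\lambda w(2P_1+w)=(1-42\lambda)w^2+\lambda(P_1-6w)^2\ge0.$$

This proves (17), and completes a).

For b), take $g=h=f$ with $f(q):=q+\eta(M-1)I(q\ge M)$, where $I$ is the indicator function and $\eta>0$. The resulting $D$ is Euclidean embeddable and has scale 1.

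In any table, let $\pi_k$ be the total weight of the rows with $q_{jk}\ge M$. Since $\sum_j\rho_j^*q_{jk}=1$, we have $\pi_k\le1/M$. Moreover,

$$B\Big(\sum_j\rho_j^*[x_j]\Big)=\eta^2(M-1)^2\sum_k\rho_k\pi_k^2,\qquad\sum_j\rho_j^*Q(x_j)\ge(1+\eta)^2(M-1)^2\sum_k\rho_k\pi_k.$$

So $H_r(\epsilon)$ holds for all $r$ as soon as $\min(\eta^2,1)\le M\epsilon$. We may take $\eta=\sqrt{M\epsilon}$, and any $\eta$ at all if $M\epsilon\ge1$.

For the margin $(1/M,1-1/M)$ and the profile $x=(M-1,-1)$,

$$Q(x)-4Q(x/2)=(2\eta+\eta^2)(M-1)^2/M\ge\eta M/2.$$

The left-hand side vanishes for $c'D^\chi$. Hence $|D-c'D^\chi|\ge\eta M/10$ at one of the pairs $(x,0)$ and $(x/2,0)$. □

**Theorem 3.** *Let $D$ be a quotient dissimilarity with finite kernel $F$. All quotients below range over the non-negative rationals.*

a) *$D$ is Euclidean embeddable iff $F(q,q')=|f(q)-f(q')|^2$ for some map $f$ into a Hilbert space.*

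b) *$D$ obeys Huygens' weak principle iff $F(q,q')=(g(q)-g(q'))(q-q')$ for some non-decreasing $g$.*

c) *If $D$ is a product dissimilarity, then for every $m\ge2$ and $\epsilon\ge0$ it satisfies $E_m(\epsilon)$ iff*

$$F(q_1,q_m)\le(1+\epsilon)\Big(\sum_{i=1}^{m-1}\sqrt{F(q_i,q_{i+1})}\Big)^2\qquad\text{for all }q_1\le\dots\le q_m. \tag{18}$$

**Proof:** a) For sufficiency, use the coordinates $(\sqrt{\rho_k}f(q_{jk}))_k$.

Conversely, take values $q_i$ indexed by the integers modulo $2N$. Give row $j$ the quotient $q_{j+k}$ in column $k$, for $2N$ columns of a common small rational weight $\gamma$. One further column, whose quotient is the same in all rows, turns these rows into profiles. Embeddability gives

$$0\ge\sum_{jj'}(-1)^{j+j'}D_{jj'}=2N\gamma\sum_{ii'}(-1)^{i+i'}F(q_i,q_{i'}).$$

Repetitions among the $q_i$ are allowed. So $\sum p_ip_{i'}F(q_i,q_{i'})\le0$ for all integer coefficients summing to zero, and then for real ones by density. By Schoenberg (1935), a symmetric kernel with null diagonal which satisfies these inequalities is a squared Hilbert distance.

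b) Put $b(q,q'):=\frac12(F(q,1)+F(q',1)-F(q,q'))$, extended bilinearly to combinations of quotient values.

Suppose $F$ has the stated form, normalized by $g(1)=0$. Then

$$2b(q,q')=(q-1)g(q')+(q'-1)g(q). \tag{19}$$

The weak principle follows column by column, as in Bavaud (2002).

Conversely, let $q_1,\dots,q_N$ have mean 1. The circulant table $q_{jk}=q_{j+k}$ has uniform margins, and the weak principle for it gives $\sum_{ii'}b(q_i,q_{i'})=0$. Thus $b(\mu,\mu)=0$ whenever $\mu=\sum p_i[q_i]$ has positive rational coefficients and $\sum p_i(q_i-1)=0$. By polarization, $b(\mu,\mu')=0$ for any two such combinations.

A combination with rational coefficients of arbitrary signs and $\sum p_i(q_i-1)=0$ is a difference of two such combinations: add the same multiple of $[0]$ or of $[2]$ to its positive and negative parts. Hence

$$b\big([q]-(q-1)[2],\ [q']-(q'-1)[2]\big)=0.$$

This is (19) with $g(q):=2b(q,2)-(q-1)b(2,2)$. Therefore

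$$F(q,q')=b(q,q)+b(q',q')-2b(q,q')=(g(q)-g(q'))(q-q'),$$

and $g$ is non-decreasing because $F\ge0$.

c) Assume (18). In each column, sort the $m$ quotients and place them on a line, with gap $\sqrt F$ between consecutive values. By the Cauchy–Schwarz inequality, each squared distance on this line is at most the corresponding value of $F$. By (18), with repeated values if necessary, it is at least $F/(1+\epsilon)$. Multiplying the $k$-th coordinate by $\sqrt{(1+\epsilon)\rho_k}$ gives the required embedding.

Conversely, fix $q_1\le\dots\le q_m\le T$, with $T\ge1$ an integer. Cut $[0,1]$ into $N$ equal intervals. On one of them, say $[u,u+1/N]$, the function $g+h$ increases by $O(1/N)$, so that $F=O(1/N^2)$ there. In this paragraph the constants may depend on $g$, $h$ and $T$.

Take three columns, the first two having weights $1/(4TN)$ and $1/4$. Give row $i$ the quotients $q_i$ and $u+(1-q_i/T)/N$ in these two columns. Their weighted sum is at most $1/4$ and does not depend on $i$. So a common third quotient completes the rows into profiles, and

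$$4TN\,D_{ii'}=F(q_i,q_{i'})+O(1/N).$$

By $E_m(\epsilon)$ and the Euclidean triangle inequality, $\sqrt{D_{1m}}\le\sqrt{1+\epsilon}\,\sum_i\sqrt{D_{i,i+1}}$. Letting $N\to\infty$ gives (18). □

## 3 Examples and comments

a) Consider the "type $s$" dissimilarities of Bavaud (2000), with $g(q)=(q^s+s-1)/s$, $h(q)=q$ and $s>0$. They obey the weak principle exactly. The least $\epsilon$ for which they satisfy $E_m(\epsilon)$ for all $m$ is

$$\epsilon=\frac{(s-1)^2}{4s}.$$

To see this, put $\beta:=(s+1)/2$ and $f(q):=q^\beta/\beta$, so that $f'^2=g'$. The Cauchy–Schwarz inequality, and the inequality $q\,q'^s+q'q^s\ge2(qq')^\beta$, give respectively

$$(f(q)-f(q'))^2\le F(q,q')\le\frac{\beta^2}s\,(f(q)-f(q'))^2.$$

Here $\beta^2/s=1+(s-1)^2/(4s)$. On the other hand, $F(0,1)=1/s$, while the sums in (18) over uniform subdivisions of $[0,1]$ tend to $\int_0^1\sqrt{g'}=1/\beta$. So the constant is exact. In Bavaud's terminology, a multiple of the *power* dissimilarity of exponent $(s+1)/2$ is an optimal Euclidean substitute for the dissimilarity of type $s$.

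b) The same family shows that the square root in (1) is needed even when the weak principle holds exactly. For $x=(1,-1)$ and the margin $(\frac12,\frac12)$, one finds $4Q(x/2)/Q(x)=2(3^s-1)/4^s$. At $s=1$ this ratio equals 1 and has the non-zero derivative $\frac12\ln\frac{27}{16}$. Near $s=1$, the departure from any multiple of $D^\chi$ is thus at least of order $|s-1|$, that is, of order $\sqrt\epsilon$.

c) Some dissimilarities, such as the logarithmic one, are finite only when all quotients are positive. The exact case of Theorem 1 covers them too. If the hypotheses hold with $\epsilon=0$ on such profiles, apply the theorem to $D(tx,ty)$ for each rational $t\in(0,1)$.

d) Theorem 1 uses integer tables only. If $D$ is defined on real-valued tables and is continuous in $(\rho,x,y)$, then (1) extends to them by density. Some regularity is needed for this extension. Let $\alpha$ be an additive but non-linear function on $\mathbb R$. Then

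$$D^\chi(x,y)+\Big(\sum_k\alpha(\rho_k)(x_k-y_k)\Big)^2$$

is aggregation invariant, is Euclidean embeddable, and obeys both Huygens' principles. It agrees with $D^\chi$ on all rational margins, but not on all real ones.

## 4 Conclusion

The conflict between Euclidean embeddability and Huygens' weak principle does not come from the product form. It affects every aggregation-invariant dissimilarity that is determined by two profiles and the column margin and is not a multiple of $D^\chi$. In particular:

- The conflict can always be detected with three rows and four embedded profiles, or with four rows and the triangle inequality. By (16), three rows and the triangle inequality do not suffice.
- Accepting a small relative error $\epsilon$ in both properties allows a departure from $cD^\chi$ of order at most $cM^{3/2}\sqrt\epsilon$ on quotients up to $M$, however many columns the table has.
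- This control is lost for quotients of size $1/\epsilon$ or more, where Theorem 2b allows arbitrarily large departures.

We have not sought numerical values for $C$ and $\epsilon_0$. Dissimilarities that also depend on the other rows of the table are outside the scope of these results.
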